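# The optimal shared dimension for multi-view feature learning with arbitrarily many views

Claude

*Autonomous unpublished manuscript*

## Abstract

Okuno, Hada and Shimodaira (2018) proved that inner products of neural networks approximate every continuous positive-definite similarity across $D$ views. Their theorem does not bound the dimension $K$ of the shared space. The bounds available from later work deteriorate either with $D$ or with the latent dimension $K_*$ of the true similarity. We determine the best error that can be guaranteed independently of both. Suppose that each view has $p$-dimensional inputs, has a $\beta$-smooth feature map, and is observed together with at most $\Delta$ views. For $6\le\Delta\le\sqrt K$, the worst-case uniform error over the observed view pairs is of the exact order
$$
\Delta^{\frac{\beta}{p+\beta}}\,K^{-\frac{p+2\beta}{2p+2\beta}},
$$
with no logarithmic factor. The exponent of $K$ is always better than the exponent $1/2$ of random projection. The rate is attained by two-layer networks that share one fixed hidden layer, and the lower bound holds for arbitrary encoders.

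**Table 1.** Uniform error with a $K$-dimensional shared space. (Lat): independent of the latent dimension $K_*$. (Nv): independent of the number of views $D$. The first four rows control all view pairs. The last controls the observed pairs, which are all pairs when $\Delta=D$. The second row was stated for one view, under its own regularity conditions.

| | Error | (Lat) | (Nv) |
|---|---|:-:|:-:|
| Okuno et al. (2018) | $o(1)$ | | ✓ |
| Okuno et al. (2019) | $O(K^{-1/K_*})$ | | ✓ |
| Separate coordinates for each view | $O((D/K)^{2\beta/p})$ | ✓ | |
| Random projection | $O(\sqrt{\log(DK)/K})$ | ✓ | |
| **This paper** | $\Theta\big(\Delta^{\frac{\beta}{p+\beta}}K^{-\frac{p+2\beta}{2p+2\beta}}\big)$ | ✓ | ✓ |

## 1. Introduction

Multi-view feature learning maps data of several types, called views, into one Euclidean space. In Probabilistic Multi-view Graph Embedding (PMvGE; Okuno et al., 2018), each view has its own neural network, and the association between two data vectors is modeled through the inner product of their images.

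Theorem 5.1 of Okuno et al. (2018) justifies this design. Let the true similarity be $g_*(f_*^{(d)}(x),f_*^{(e)}(x'))$, where $g_*$ is a continuous positive-definite kernel on a $K_*$-dimensional cube and the maps $f_*^{(d)}$ are continuous. Then two-layer networks approximate it uniformly, provided that the shared dimension $K$ and the number $T$ of hidden units are large enough.

The proof truncates the Mercer expansion of $g_*$, so $K$ reflects the complexity of the whole latent space. With many views this space can be huge even though each view is simple. There are two standard ways to remove the dependence on $K_*$. One can reserve $K/D$ directions for each view, which gives nothing once $D\ge K$. Or one can project the kernel features at random, which gives a bound of order $\sqrt{\log(DK)/K}$. Neither guarantee survives as $D\to\infty$.

However, the likelihood of PMvGE involves only those pairs of views between which links are observed. When views are numerous, as with languages, sensors or time periods, each is often observed together with only a few others. In this paper we find the optimal approximation rate in terms of this local quantity.

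The contributions are as follows.

(1) In Section 4.1 we prove an error bound that is independent of $D$, $K_*$ and the particular kernel. The hidden layer can be fixed in advance, so that only the output matrices depend on the target.

(2) In the same section we deduce a uniform version of the theorem of Okuno et al. (2018) that needs no smoothness.

(3) In Section 4.2 we prove that the bound is optimal in $K$ and $\Delta$ jointly, up to a constant factor. This remains true for arbitrary encoders and for inner products with additive shifts.

## 2. Related works

**Inner products of neural networks:** Okuno et al. (2019) added shift terms to reach conditionally positive-definite kernels, and derived rates from eigenvalue decay. Kim et al. (2019) reached indefinite kernels by weighting the inner product. Altabaa and Lafferty (2024) and Li et al. (2026) bounded the output dimension and network size for one or two encoders. Stuart and Wolf (2026) studied universal approximation with three or more modalities. Our question, the optimal rate uniformly in both $D$ and $K_*$, differs from all of these.

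**Dimension reduction:** The lemma of Johnson and Lindenstrauss (1984) gives entrywise low-rank approximations of kernel matrices (Udell and Townsend, 2019; Budzinskiy, 2024). Its sharp forms (Alon and Klartag, 2017; Jain, 2026) depend on the total number of points. Schechtman and Shraibman (2009) showed that preserving only a few distances per point with small relative error need not be easier than preserving all of them; see also Jain and Tu (2026). Exact preservation of inner products along a graph is measured by the Gram dimension (Laurent and Varvitsiotis, 2014). We consider additive error, and each vertex of our graph carries a continuum of vectors whose smoothness determines the exponent.

**Low-rank semidefinite programming:** Mei et al. (2017), following Montanari (2016), showed that local optima of certain rank-$K$ programs have nearly optimal value. They perturb a local optimum along a projected Gaussian image of the exact solution, and we borrow this move. The preprint arXiv:2612.40367 studies such landscapes with constraints on the edges of a graph. Our proof has to meet a different tolerance for each pair of scales. For this we combine the move with the freezing of tight constraints and the entropy condition of discrepancy theory (Spencer, 1985; Lovett and Meka, 2015).

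**Tools for the lower bound:** We use the trace inequality behind the bound of Welch (1974), degree reduction by expanders (Papadimitriou and Yannakakis, 1991), and a graph modeled on the mesh of trees (Leighton, 1992).

## 3. Problem setting

### 3.1 Preliminaries

All views have the input space $\mathcal X=[0,1]^p$. Other cubes and dimensions $p_d\le p$ reduce to this case by rescaling and adding dummy coordinates.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $g_*$, and put $\phi_d(x)=g_*(f_*^{(d)}(x),\cdot)$. Then
$$
g_*\big(f_*^{(d)}(x),f_*^{(e)}(x')\big)=\langle\phi_d(x),\phi_e(x')\rangle .
$$
We therefore work with arbitrary maps $\phi_1,\dots,\phi_D$ from $\mathcal X$ to a real Hilbert space.

As in Okuno et al. (2018), the approximants are two-layer networks. Ours have a common hidden layer:
$$
f^{(d)}_\psi(x)=A^d\sigma(Bx+c),\qquad A^d\in\mathbb R^{K\times T},\quad B\in\mathbb R^{T\times p},\quad c\in\mathbb R^T. \tag{1}
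$$
The activation $\sigma$ acts coordinatewise. It may be any continuous function that is not a polynomial, which covers every activation in their theorem.

### 3.2 Only the observed view pairs have to be approximated

Let $\mathcal D\subset\{1,\dots,D\}^2$ be a symmetric set that contains the observed view pairs and all pairs $(d,d)$. Its *degree* is
$$
\max_d\ \#\{e:(d,e)\in\mathcal D\}.
$$
For encoders $y_d:\mathcal X\to\mathbb R^K$, define
$$
\mathrm{Err}(y)=\max_{(d,e)\in\mathcal D}\ \sup_{x,x'\in\mathcal X}\big|\langle\phi_d(x),\phi_e(x')\rangle-\langle y_d(x),y_e(x')\rangle\big|.
$$

A guarantee independent of $D$ and $K_*$ requires some restriction on $\mathcal D$. If all pairs are included and the $\phi_d$ are constant and orthonormal, then an error $\varepsilon<1/2$ requires $D$ separated points in a ball of $\mathbb R^K$. This is impossible for large $D$.

### 3.3 Smoothness is a property of each view alone

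Let $\beta>0$ and $k=\lceil\beta\rceil-1$. We call $\phi:\mathcal X\to\mathcal H$ *$\beta$-smooth* if it is $C^k$, its partial derivatives of orders $0,\dots,k$ have norm at most $1$, and
$$
\|\partial^\mu\phi(x)-\partial^\mu\phi(x')\|\le\|x-x'\|_2^{\beta-k}\qquad(|\mu|=k).
$$
This condition depends only on the within-view similarity $h(x,x')=\langle\phi(x),\phi(x')\rangle$. For $\beta\le1$ it says that $h(x,x)\le1$ and
$$
h(x,x)-2h(x,x')+h(x',x')\le\|x-x'\|_2^{2\beta}.
$$

## 4. The shared dimension need not grow with the number of views

Both results of this section concern the rate
$$
\rho(K,\Delta)=\frac1{\sqrt K}\Big(\frac{\Delta}{\sqrt K}\Big)^{\frac\beta{p+\beta}}=\Delta^{\frac{\beta}{p+\beta}}K^{-\frac{p+2\beta}{2p+2\beta}}.
$$
Section 4.1 shows that it is attained, and Section 4.2 shows that it cannot be improved.

### 4.1 Inner products of neural networks attain the rate

The idea is to expand each $\phi_d$ over dyadic scales and to treat about $N$ coarse coefficients per view separately. We embed all coefficients in $\mathbb R^K$ at once, in a way that depends on the view. Inner products between coarse coefficients have error $O(\Delta N/K)$. The others have error about $K^{-1/2}$, but enter with total weight $O(N^{-\beta/p})$. The resulting error is of order
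$$
\frac{\Delta N}{K}+\frac{N^{-\beta/p}}{\sqrt K}, \tag{2}
$$
and balancing the two terms gives $\rho$.

**Theorem 4.1.** Let $p\in\mathbb N$ and $\beta>0$. There is a constant $C=C(p,\beta)$ with the following property. For every $K\in\mathbb N$ there is a hidden layer $(T,B,c)$, depending only on $(K,p,\beta,\sigma)$, such that for

- every number of views $D$,
- every $\mathcal D$ of degree at most $\Delta$, where $\Delta\le\sqrt K$, and
- all $\beta$-smooth maps $\phi_1,\dots,\phi_D$,

there are matrices $A^1,\dots,A^D$ for which the networks (1) satisfy
$$
\mathrm{Err}(f_\psi)\le C\rho(K,\Delta).
$$

The proof is in Supplements A and B. Without smoothness, a common modulus of continuity suffices.

**Corollary 4.2.** Let $\varpi$ be nondecreasing with $\varpi(t)\to0$ as $t\downarrow0$, and let $\varepsilon>0$. There are $K$ and $(T,B,c)$, depending only on $(\varepsilon,\Delta,p,\varpi,\sigma)$, with the following property. If $\mathcal D$ has degree at most $\Delta$, and
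$$
\|\phi_d(x)\|\le1,\qquad\|\phi_d(x)-\phi_d(x')\|\le\varpi(\|x-x'\|_2)
$$
for all $d,x,x'$, then some networks (1) satisfy $\mathrm{Err}(f_\psi)<\varepsilon$.

Finitely many continuous maps on a cube are bounded and have a common modulus. Hence, after rescaling, the case $\mathcal D=\{1,\dots,D\}^2$ gives Theorem 5.1 of Okuno et al. (2018).

**Illustrative example.** Let $g_*(z,z')=\exp(-\|z-z'\|_2^2/2)$, and let each $f_*^{(d)}:[0,1]\to\mathbb R^{K_*}$ be $1$-Lipschitz. Since $2-2e^{-t^2/2}\le t^2$, every $\phi_d$ is $1$-smooth. Theorem 4.1 gives the error $O(\Delta^{1/2}K^{-3/4})$. Thus
$$
K=O(\Delta^{2/3}\varepsilon^{-4/3})
$$
suffices for accuracy $\varepsilon\le1/\Delta$, whatever $D$ and $K_*$ are. Random projection gives $K=O(\varepsilon^{-2}\log(D/\varepsilon))$.

### 4.2 No encoders attain a better rate

The trade-off (2) is intrinsic to the problem. We construct views that carry one vector at full amplitude and up to $N$ further vectors at reduced amplitude. Arranged in trees, they force each of certain feature vectors to be nearly orthogonal to about $\Delta N$ others, although each view has at most $\Delta$ neighbors. An approximation error $\varepsilon$ forces this orthogonality up to $O(\varepsilon N^{\beta/p})$. We then show that orthogonality much better than $K^{-1/2}$ costs an error of order $\Delta N/K$ elsewhere.

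**Theorem 4.3.** Let $p\in\mathbb N$ and $\beta>0$. There is $c_*=c_*(p,\beta)>0$ with the following property. For all integers $\Delta\ge6$ and $K\ge\Delta^2$, there are $D=O(K^2)$ views, a set $\mathcal D$ of degree at most $\Delta$, a finite $K_*$, and $\beta$-smooth maps $\phi_d:\mathcal X\to\mathbb R^{K_*}$ such that
$$
\mathrm{Err}(y)\ge c_*\rho(K,\Delta)
$$
for all maps $y_1,\dots,y_D:\mathcal X\to\mathbb R^K$. The same bound holds if $\langle y_d(x),y_e(x')\rangle$ is replaced by
$$
\langle y_d(x),y_e(x')\rangle+r_{de}(x)+r'_{de}(x')
$$
with arbitrary real functions $r_{de},r'_{de}$.

The proof is in Supplement C. The example satisfies the hypotheses of Okuno et al. (2018), with the linear kernel as $g_*$ and $f_*^{(d)}=\phi_d$. The shifts cover both the parameters $\log\alpha^{(d,e)}$ of PMvGE and the shifted inner product of Okuno et al. (2019).

Together, the theorems give the dimension needed for accuracy $\varepsilon$ uniformly in $D$. For $\Delta\ge6$ and $\varepsilon$ below a constant multiple of $1/\Delta$, it is
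$$
K\asymp\Delta^{\frac{2\beta}{p+2\beta}}\ \varepsilon^{-1-\frac{p}{p+2\beta}} .
$$

## 5. Conclusion

We strengthened the approximation theorem for PMvGE to a bound independent of the number of views and of the latent dimension, and proved that this bound has the optimal order. The optimality is in the worst case over $D$; for fixed $D$ and $K\to\infty$, faster rates are possible. We have not determined the rate for $\Delta>\sqrt K$, nor optimized the number of hidden units.

## References

Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. *FOCS*.

Altabaa, A. and Lafferty, J. (2024). Approximation of relation functions and attention mechanisms. arXiv:2402.08856.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*, 9.

Budzinskiy, S. (2024). When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.

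*The Grothendieck landscape for a class of SDPs.* arXiv:2612.40367.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43.

Jain, V. (2026). The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

Jain, V. and Tu, D. (2026). On graphically local versions of metric embeddings. arXiv:2608.15779.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26.

Kim, G., Okuno, A., Fukui, K., and Shimodaira, H. (2019). Representation learning with weighted inner product for universal approximation of general similarities. *IJCAI*.

Laurent, M. and Varvitsiotis, A. (2014). A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.*, 145.

Leighton, F. T. (1992). *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann.

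Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6.

Li, Y., Zhang, Z., Ying, Y., and Zhou, D.-X. (2026). Approximation in contrastive representation learning. arXiv:2610.15388.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.

Montanari, A. (2016). A Grothendieck-type inequality for local maxima. arXiv:1603.04064.

Okuno, A., Hada, T., and Shimodaira, H. (2018). A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. *ICML*.

Okuno, A., Kim, G., and Shimodaira, H. (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. *AISTATS*.

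Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43.

Schechtman, G. and Shraibman, A. (2009). Lower bounds for local versions of dimension reductions. *Discrete Comput. Geom.*, 41.

Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289.

Stuart, A. and Wolf, F. (2026). Expressivity in multimodal contrastive learning. arXiv:2608.17203.

Udell, M. and Townsend, A. (2019). Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 1.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 20.

---

# Supplementary Material

Below, $C,C_1,C_2,\dots$ denote constants that depend only on $p$ and $\beta$. The value of $C$ may change from line to line.

## A. Dimension reduction with graded tolerances

**Lemma A.1.** Let $\mathcal D$ have degree at most $\Delta$. Let $\mathcal A$ be a finite set, let $\mathcal C\subset\mathcal A$, and put $\mathcal P=\mathcal A^2\setminus\mathcal C^2$. Let $\omega_{ab}=\omega_{ba}\in(0,1]$ for $(a,b)\in\mathcal P$, and let $N\ge1$ satisfy
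$$
|\mathcal C|\le N,\qquad\sum_{(a,b)\in\mathcal P}\omega_{ab}\le N .
$$
Put $\gamma=26\Delta N/K$, take $s\ge\max\{\gamma,K^{-1/2}\}$, and define
$$
\tau_{ab}=\begin{cases}\gamma,&(a,b)\in\mathcal C^2,\\ \gamma+s\sqrt{32\log(1/\omega_{ab})},&(a,b)\in\mathcal P.\end{cases}
$$
Assume that all $\tau_{ab}\le2$. Then for any vectors $v_a^d$ ($a\in\mathcal A$, $1\le d\le D$) in the unit ball of a Hilbert space, there are $u_a^d\in\mathbb R^K$ of norm at most $2$ such that
$$
|\langle u_a^d,u_b^e\rangle-\langle v_a^d,v_b^e\rangle|\le\tau_{ab}\qquad\text{for all }(d,e)\in\mathcal D\text{ and }a,b\in\mathcal A .
$$

**Proof.** We may assume that the $v_a^d$ lie in $\mathbb R^m$ for some $m$.

*Step 1: a penalty function.* Let $\chi(\ell)=\exp(\ell^2/(32s^2))$. For $t\in[0,1]$ and $u=(u_a^d)$, put
$$
\ell_{ab}^{de}=\langle u_a^d,u_b^e\rangle-t\langle v_a^d,v_b^e\rangle,\qquad F^{de}=\sum_{(a,b)\in\mathcal P}\omega_{ab}\,\chi(\ell_{ab}^{de}),
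$$
$$
\Psi_t(u)=\sum_{(d,e)\in\mathcal D}\Big[(F^{de}-10N)_+^3+\sum_{a,b\in\mathcal A}(|\ell_{ab}^{de}|-\tau_{ab})_+^3\Big].
$$
Since $(d,d)\in\mathcal D$ and $\tau_{aa}\le2$,
$$
\Psi_t(u)<1\quad\Longrightarrow\quad\text{all }\|u_a^d\|\le2\ \text{ and all }F^{de}\le11N. \tag{3}
$$

We claim that *if $\inf\Psi_t<1$, then $\Psi_t$ has a zero*.

The claim implies the lemma. Indeed, $\Psi_0(0)=0$. By (3), the zeros of all the $\Psi_t$ lie in one compact set, on which $\Psi_t(u)$ is uniformly continuous in $(t,u)$. So there is $h>0$ such that $\Psi_t(u)=0$ and $|t'-t|\le h$ imply $\Psi_{t'}(u)<1$. Finitely many applications of the claim give a zero of $\Psi_1$, which has the required properties.

To prove the claim, take a global minimizer $u$ of $\Psi_t$, which exists by (3). Suppose that $0<\Psi_t(u)<1$. We will decrease $\Psi_t$.

*Step 2: a random direction.* Call $(d,e,a,b)$ *violated* if $(d,e)\in\mathcal D$ and $|\ell_{ab}^{de}|>\tau_{ab}$. In that case $(e,d,b,a)$ is violated too. If also $(a,b)\in\mathcal P$, then $\omega_{ab}\chi(\ell_{ab}^{de})\ge1$. By (3), each $(d,e)$ therefore has at most $11N$ violated pairs in $\mathcal P$.

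Let $S_d\subset\mathbb R^K$ be spanned by the vectors $u_b^e$ with $(d,e)\in\mathcal D$ for which either $b\in\mathcal C$ or some $(d,e,a,b)$ is violated. Then $\dim S_d\le12\Delta N$. Let $\Pi_d$ be the orthogonal projection onto $S_d^\perp$. Define the $K\times m$ matrices
$$
Y^{de}=\sum_{(a,b)\in\mathcal P}\omega_{ab}\,\chi'(\ell_{ab}^{de})\,u_b^e\,(v_a^d)^\top .
$$

Give $\mathbb R^{K\times m}$ the Frobenius inner product. Let $P_d$ be the orthogonal projection onto
$$
\{M:\ \Pi_dM=M,\ \ \langle M,Y^{de}\rangle=0\text{ whenever }(d,e)\in\mathcal D\}.
$$
Then $P_d=P_d^0-R_d$, where $P_d^0M=\Pi_dM$ and $R_d$ is an orthogonal projection of rank at most $\Delta$.

Take one matrix $G\in\mathbb R^{K\times m}$ with independent $\mathcal N(0,1/K)$ entries. Put $w_a^d=\sqrt t\,(P_dG)v_a^d$, and
$$
\xi_{ab}^{de}=\langle w_a^d,u_b^e\rangle+\langle u_a^d,w_b^e\rangle,\qquad\zeta_{ab}^{de}=\langle w_a^d,w_b^e\rangle-\langle u_a^d,u_b^e\rangle .
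$$
For $(d,e)\in\mathcal D$, these variables have four properties.

(i) *If $(d,e,a,b)$ is violated, then $\xi_{ab}^{de}=0$.* This holds because $u_b^e\in S_d$ and $u_a^d\in S_e$.

(ii) *$\sum_{\mathcal P}\omega_{ab}\chi'(\ell_{ab}^{de})\xi_{ab}^{de}=0$.* By the symmetry of $\omega$, the sum equals
$$
\sqrt t\,\big(\langle P_dG,Y^{de}\rangle+\langle P_eG,Y^{ed}\rangle\big)=0.
$$

(iii) *$E(\xi_{ab}^{de})^2\le16/K\le16s^2$.* The variable $\langle w_a^d,u_b^e\rangle=\sqrt t\,\langle G,P_d(u_b^e(v_a^d)^\top)\rangle$ is centered and has variance at most $4/K$. The same holds for the other summand.

(iv) *$|E\zeta_{ab}^{de}+\ell_{ab}^{de}|\le\gamma$.* Let $L$ be the operator $M\mapsto Mv_b^e(v_a^d)^\top$, which has norm at most $1$. Then
$$
E\langle w_a^d,w_b^e\rangle=\frac tK\operatorname{tr}(P_dLP_e).
$$
The operator $P_dLP_e-P_d^0LP_e^0=-R_dLP_e-P_d^0LR_e$ has trace at most $2\Delta$ in absolute value. Moreover,
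$$
\operatorname{tr}(P_d^0LP_e^0)=\operatorname{tr}(\Pi_d\Pi_e)\,\langle v_a^d,v_b^e\rangle,\qquad K-24\Delta N\le\operatorname{tr}(\Pi_d\Pi_e)\le K .
$$
Thus $E\langle w_a^d,w_b^e\rangle$ differs from $t\langle v_a^d,v_b^e\rangle$ by at most $(24\Delta N+2\Delta)/K\le\gamma$, which is (iv).

*Step 3: the penalty decreases.* Fix $G$ and consider $u(\theta)=u\cos\theta+w\sin\theta$. Each error satisfies
$$
\ell(\theta)=\ell+\theta\xi+\theta^2\zeta+O(|\theta|^3).
$$
By (ii), $F^{de}(\theta)=F^{de}+\theta^2Z^{de}+O(|\theta|^3)$, where
$$
Z^{de}=\sum_{\mathcal P}\omega_{ab}\Big[\chi'(\ell_{ab}^{de})\zeta_{ab}^{de}+\tfrac12\chi''(\ell_{ab}^{de})(\xi_{ab}^{de})^2\Big].
$$
Writing $z=\ell/s$, we have
$$
\chi'=\frac{z}{16s}\chi,\qquad\chi''=\frac1{s^2}\Big(\frac1{16}+\frac{z^2}{256}\Big)\chi .
$$
So (iii), (iv) and $\gamma\le s$ give
$$
E\big[\chi'\zeta+\tfrac12\chi''\xi^2\big]\le\frac{-z^2+2|z|+16}{32}\,\chi\le\frac{80-8\chi}{32}.
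$$
For the last inequality, note that $(-z^2+2|z|+24)\chi$ is nonpositive when $|z|\ge6$, and is at most $25e^{9/8}<80$ otherwise. Summing over $\mathcal P$ yields
$$
EZ^{de}\le\tfrac14(10N-F^{de}). \tag{4}
$$

Every term of $\Psi_t$ that vanishes at $\theta=0$ is $O(|\theta|^3)$, because the penalties are cubic. The other terms have no first-order variation, by (i) and (ii). Hence
$$
\Psi_t(u(\theta))=\Psi_t(u)+3\theta^2X+O(|\theta|^3),
$$
where
$$
X=\sum_{(d,e)\in\mathcal D}\Big[(F^{de}-10N)_+^2Z^{de}+\sum_{a,b}(|\ell_{ab}^{de}|-\tau_{ab})_+^2\operatorname{sign}(\ell_{ab}^{de})\,\zeta_{ab}^{de}\Big].
$$
If $F^{de}>10N$, then $EZ^{de}<0$ by (4). For a violated index, (iv) gives $E[\operatorname{sign}(\ell)\zeta]\le\gamma-|\ell|<0$. At least one of these cases occurs, because $\Psi_t(u)>0$.

Therefore $EX<0$, and $X<0$ for some $G$. For this $G$ and small $\theta\neq0$ we get $\Psi_t(u(\theta))<\Psi_t(u)$, a contradiction. ∎

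## B. Proofs of Theorem 4.1 and Corollary 4.2

### B.1 A multiscale expansion

We first record a standard consequence of Taylor's theorem.

**Lemma B.1.** There are a constant $C_1\ge1$, disjoint finite sets $\mathcal A_0,\mathcal A_1,\dots$, and continuous functions $\lambda_a:\mathcal X\to\mathbb R$, all depending only on $(p,\beta)$, such that
$$
|\mathcal A_j|\le C_12^{pj},\qquad\sum_{a\in\mathcal A_j}|\lambda_a(x)|\le C_12^{-\beta j},
$$
and the following holds. For every $\beta$-smooth $\phi$ there are vectors $v_a$ of norm at most $1$ with
$$
\sup_{x\in\mathcal X}\Big\|\phi(x)-\sum_{j\le J}\sum_{a\in\mathcal A_j}\lambda_a(x)v_a\Big\|\le C_12^{-\beta J}\qquad\text{for all }J\ge0.
$$

**Proof.** Let $Q_z$ be the Taylor polynomial of $\phi$ at $z$ of degree $k=\lceil\beta\rceil-1$. Taylor's theorem, applied to $\langle\phi,v\rangle$ for unit vectors $v$, gives $\|\phi(x)-Q_z(x)\|\le C\|x-z\|_2^\beta$.

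Let $H_{j,z}$, for $z\in2^{-j}\mathbb Z^p\cap\mathcal X$, be the multilinear hat functions of the grid. They form a partition of unity. So $\phi^{[j]}=\sum_zH_{j,z}Q_z$ is uniformly within $C2^{-\beta j}$ of $\phi$, and for $j\ge1$,
$$
\phi^{[j]}-\phi^{[j-1]}=\sum_{z,z'}H_{j,z}H_{j-1,z'}\,(Q_z-Q_{z'}).
$$
Only $O(2^{pj})$ pairs contribute, and each has $\|z-z'\|_\infty\le3\cdot2^{-j}$.

For such a pair, $\|Q_z-Q_{z'}\|\le C2^{-\beta j}$ on a grid cube in $\mathcal X$ with vertex $z$. By equivalence of norms on polynomials of degree at most $k$,
$$
(Q_z-Q_{z'})(x)=C'2^{-\beta j}\sum_{|\mu|\le k}\big(2^j(x-z)\big)^\mu v_{j,z,z',\mu}
$$
with $\|v_{j,z,z',\mu}\|\le1$ and $C'=C'(p,\beta)$.

Let $\mathcal A_j$ consist of these indices $a=(j,z,z',\mu)$, and set
$$
\lambda_a(x)=C'2^{-\beta j}H_{j,z}(x)H_{j-1,z'}(x)\big(2^j(x-z)\big)^\mu .
$$
The monomial is bounded by $1$ on the support of $H_{j,z}$, which gives the bound on $\sum|\lambda_a|$. For $j=0$, use the functions $H_{0,z}(x)(x-z)^\mu$ and the Taylor coefficients of $\phi$ at $z$. Telescoping completes the proof. ∎

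### B.2 Proof of Theorem 4.1

Write $\rho=\rho(K,\Delta)$, and note that $\rho\ge1/K$. The zero networks have error at most $1$. By enlarging $C$, we may therefore assume $K\ge K_0(p,\beta)$.

*Choice of scales.* Let $J=\lceil\beta^{-1}\log_2K\rceil$. Let $j_0$ be the largest integer with $2^{(p+\beta)j_0}\le\sqrt K/\Delta$. Then $0\le j_0\le J$, and
$$
\frac{\Delta2^{pj_0}}K\le\frac{2^{-\beta j_0}}{\sqrt K}\le2^\beta\rho . \tag{5}
$$
Put $\mathcal A=\bigcup_{j\le J}\mathcal A_j$ and $\mathcal C=\bigcup_{j\le j_0}\mathcal A_j$. Lemma B.1 gives vectors $v_a^d$ in the unit ball such that $\tilde\phi_d=\sum_{a\in\mathcal A}\lambda_av_a^d$ is uniformly within $C_1/K$ of $\phi_d$.

*Choice of tolerances.* For $a\in\mathcal A_i$ and $b\in\mathcal A_j$ with $\max\{i,j\}>j_0$, set
$$
\omega_{ab}=2^{-(p+1)(i+j-j_0)}.
$$
Let $N=4C_1^22^{pj_0}$. Then $|\mathcal C|\le N$, and
$$
\sum_{\mathcal P}\omega_{ab}\le C_1^22^{pj_0}\cdot2\sum_{i\ge0}\sum_{j>j_0}2^{-(i+j-j_0)}=N .
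$$
With $C_2=104C_1^2$, inequality (5) gives $\gamma=26\Delta N/K\le C_22^{-\beta j_0}K^{-1/2}$. So we may take $s=C_2K^{-1/2}$ in Lemma A.1. The tolerances are $\gamma$ on $\mathcal C^2$, and on $\mathcal P$ they satisfy
$$
\tau_{ab}\le\gamma+CK^{-1/2}\sqrt{i+j-j_0}.
$$
Since $i+j\le2J=O(\log K)$, they are all at most $2$ when $K_0$ is large enough.

*The encoders.* Take $u_a^d$ from Lemma A.1, and put $y_d=\sum_{a\in\mathcal A}\lambda_au_a^d$. Then $\|y_d(x)\|\le C$. For $(d,e)\in\mathcal D$,
$$
\begin{aligned}
|\langle y_d(x),y_e(x')\rangle-\langle\tilde\phi_d(x),\tilde\phi_e(x')\rangle|
&\le\sum_{a,b}|\lambda_a(x)|\,|\lambda_b(x')|\,\tau_{ab}\\
&\le C\gamma+\frac C{\sqrt K}\sum_{i\ge0}\sum_{j>j_0}2^{-\beta(i+j)}\sqrt{i+j-j_0}\\
&\le C\,\frac{2^{-\beta j_0}}{\sqrt K}\le C\rho .
\end{aligned}
$$
Hence $\mathrm{Err}(y)\le C\rho+C/K\le C\rho$.

*The networks.* For continuous nonpolynomial $\sigma$, the linear span of the functions $x\mapsto\sigma(\langle w,x\rangle+t)$ is dense in $C(\mathcal X)$ (Leshno et al., 1993). For each $a\in\mathcal A$, choose $\hat\lambda_a$ in this span with $\|\hat\lambda_a-\lambda_a\|_\infty\le1/(K|\mathcal A|)$.

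Collect all the units used into one hidden layer $(T,B,c)$. It depends only on $(K,p,\beta,\sigma)$. The map $f_\psi^{(d)}=\sum_a\hat\lambda_au_a^d$ has the form (1) and is uniformly within $2/K$ of $y_d$. This changes the error by at most $C/K\le C\rho$. ∎

### B.3 Proof of Corollary 4.2

Choose an integer $M$ with $\varpi(\sqrt p/M)<\varepsilon/4$. Let $\tilde\phi_d$ be the piecewise multilinear interpolant of $\phi_d$ on the grid of mesh $1/M$. It has norm at most $1$, is uniformly within $\varepsilon/4$ of $\phi_d$, and is Lipschitz with constant $L=2M\sqrt p$.

Thus $\tilde\phi_d/L$ is $1$-smooth. Apply Theorem 4.1 with $\beta=1$ to these maps, and multiply the resulting matrices $A^d$ by $L$. The error for the original maps is at most $\varepsilon/2+CL^2\rho(K,\Delta)$. This is less than $\varepsilon$ once $K$ is large in terms of $(\varepsilon,\Delta,p,\varpi)$. ∎

## C. Proof of Theorem 4.3

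### C.1 Nearly equal frames cannot be too orthogonal

For every even $M\ge4$ there is a $3$-regular graph on $M$ vertices whose Laplacian has spectral gap bounded below by a positive absolute constant. This follows from Bollobás (1988) and Cheeger's inequality; see Hoory et al. (2006). Consequently there is an absolute constant $\Gamma$ such that, for Euclidean vectors $z_i$ on the vertices with mean $\bar z$,
$$
\frac1M\sum_i\|z_i-\bar z\|^2\le\Gamma\max_{ij\text{ an edge}}\|z_i-z_j\|^2 . \tag{6}
$$

Given an integer $1\le n\le\sqrt K$, let $m$ be the least odd integer with $m\ge128K/n$. For each $s\in\{1,\dots,m\}$, fix such a graph $\mathcal G_s$ on the vertex set $\{1,\dots,m\}\setminus\{s\}$.

**Lemma C.1.** There is an absolute constant $c_0>0$ with the following property. Suppose that matrices $U_{st}\in\mathbb R^{K\times n}$, for $s\ne t$, satisfy:

(a) the Gram matrix of the $2n$ columns of $(U_{st},U_{ts})$ is entrywise within $\delta$ of the identity;

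(b) $\|U_{st}-U_{st'}\|_F^2\le4n\eta$ whenever $tt'$ is an edge of $\mathcal G_s$.

Then $\delta\ge c_0/\sqrt K$ or $\eta\ge c_0n/K$.

**Proof.** Choose $c_0$ with $3(c_0^2+16\Gamma c_0)<1/32$, and suppose that both inequalities fail. Then $n\delta\le1/2$, so (a) gives $\|U_{st}\|_{\rm op}^2\le2$ and $\|U_{st}\|_F^2\ge n/2$.

Let $\bar U_s$ be the mean of $U_{st}$ over $t\ne s$. Then $\|\bar U_s\|_{\rm op}^2\le2$. By (6) and (b),
$$
\operatorname*{mean}_{t}\|U_{st}-\bar U_s\|_F^2\le4\Gamma n\eta\le4\Gamma c_0\frac{n^2}K\le\frac14 .
$$
It follows that $\|\bar U_s\|_F^2\ge n/2-1/4\ge n/4$.

From the identity
$$
\bar U_s^\top\bar U_t=U_{st}^\top U_{ts}+(\bar U_s-U_{st})^\top U_{ts}+\bar U_s^\top(\bar U_t-U_{ts})
$$
we obtain
$$
\operatorname*{mean}_{s\ne t}\|\bar U_s^\top\bar U_t\|_F^2\le3(n^2\delta^2+16\Gamma n\eta)<\frac{n^2}{32K}. \tag{7}
$$

On the other hand, the $K\times K$ matrix $\Sigma=\sum_s\bar U_s\bar U_s^\top$ satisfies
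$$
\sum_{s,t}\|\bar U_s^\top\bar U_t\|_F^2=\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}\Sigma)^2}K\ge\frac{m^2n^2}{16K}.
$$
The terms with $s=t$ sum to at most $4mn\le m^2n^2/(32K)$. So the mean over $s\neq t$ is at least $n^2/(32K)$, which contradicts (7). ∎

### C.2 Construction of the views

Let $q=\lfloor(\Delta-4)/2\rfloor$, so that $q\ge\Delta/7$. Let $h\ge0$ be the largest integer with $2^h\le(\sqrt K/\Delta)^{p/(p+\beta)}$. Put
$$
n=q2^h,\qquad L_j=2^{\beta j/p}\quad(0\le j\le h).
$$
Then $n\le\sqrt K$, and
$$
\frac1{L_h\sqrt K}\ge\rho,\qquad\frac nK\ge\frac\rho{14}. \tag{8}
$$
Take $m$ and the graphs $\mathcal G_s$ from Section C.1. Let $K_*=mn$. Divide the *labels* $1,\dots,K_*$ into $m$ blocks of size $n$, and let $e_i$ be the standard basis of $\mathbb R^{K_*}$.

**Views.** Each unordered pair $\{s,t\}$ of distinct blocks has its own group of views. Let $S$ be the union of the two blocks. Partition $S$ into $2q$ sets of size $2^h$, and halve these repeatedly down to singletons. Call the resulting sets *cells*, and say that a cell of size $2^j$ has *height* $j$.

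For each $i\in S$, the group contains a *root* view $[i]$, and a view $[i,I]$ for every cell $I$. A group has at most $8n^2$ views, and $mn\le130K$. Hence $D\le4m^2n^2=O(K^2)$.

**Observed pairs.** The set $\mathcal D$ consists of all $(d,d)$ and the following pairs in both orders. The first three types lie within one group.

1. $[i]$ with $[i,I]$, for each cell $I$ of height $h$.
2. $[i,I]$ with $[i,I']$, for each half $I'$ of $I$.
3. $[i,\{k\}]$ with $[k,\{i\}]$, for $i\ne k$.
4. The root $[i]$ of group $\{s,t\}$ with the root $[i]$ of group $\{s,t'\}$, when $i$ is in block $s$ and $tt'$ is an edge of $\mathcal G_s$.

A root has degree $1+2q+3\le\Delta$. Every other view has degree at most $4$.

**Feature maps.** Fix a $C^\infty$ bump that is supported in the interior of the unit cube and equals $1$ at its center. Let $H_0$ be its rescaled copy on $[0,1/2]^p$, with center $x_0$.

For a cell $I$ of height $j$, choose $2^j$ cubes in $[1/2,1]^p$ with disjoint interiors and side $1/(2\lceil2^{j/p}\rceil)\ge2^{-j/p}/4$. Let $H_{I,k}$, for $k\in I$, be the rescaled bumps on them, with centers $x_{I,k}$. Define
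$$
\phi_{[i]}=\kappa H_0e_i,\qquad\phi_{[i,I]}=\kappa H_0e_i+\frac\kappa{L_j}\sum_{k\in I}H_{I,k}e_k .
$$
By scaling, the functions $H_{I,k}/L_j$ have $\beta$-Hölder norm at most $C$. In each view, any two points meet the supports of at most two bumps. So all these maps are $\beta$-smooth for a suitable $\kappa=\kappa(p,\beta)>0$. They all vanish at $x=0$.

### C.3 The trees force the roots to be nearly orthogonal

Suppose that encoders $y_d$, possibly with shifts, have error at most $\varepsilon$. Add the errors at $(x,x')$, $(x,0)$, $(0,x')$, $(0,0)$ with signs $+,-,-,+$. The shifts cancel, and $\phi_d(0)=0$. So the encoders $\tilde y_d=y_d-y_d(0)$ have error at most $4\varepsilon$ without shifts. Put $\eta=4\varepsilon/\kappa^2$.

We attach labeled vectors to the views as follows.

- A view $d=[i]$ or $d=[i,I]$ has the *coarse vector* $\tilde y_d(x_0)/\kappa$, with label $i$ and weight $1$.
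- A view $d=[i,I]$ of height $j$ also has, for each $k\in I$, the *fine vector* $L_j\tilde y_d(x_{I,k})/\kappa$, with label $k$ and weight $L_j$.

Let $a,a'$ be two such vectors, with labels $i,k$ and weights $L,L'$, whose views form a pair in $\mathcal D$. Then
$$
|\langle a,a'\rangle-\mathbf 1\{i=k\}|\le\eta LL'. \tag{9}
$$
Since (9) also applies within each view,
$$
\|a-a'\|\le\sqrt\eta\,(L+L')\qquad\text{if }i=k. \tag{10}
$$

Fix a group and distinct labels $i,k\in S$. Let $I_j$ be the cell of height $j$ that contains $k$. For $0\le j\le h$, let $a_j$ be the coarse vector of $[i,I_j]$, and let $b_j$ be its fine vector with label $k$. Let $a_{h+1}$ be the coarse vector of the root $[i]$. Define $a'_0,\dots,a'_{h+1}$ in the same way with $i$ and $k$ exchanged.

The vectors $a'_0,b_0,b_1,\dots,b_h$ all have label $k$, and consecutive ones belong to paired views. By (10) and the geometric growth of $L_j$,
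$$
\|b_j-a'_0\|\le2\sqrt\eta\sum_{l\le j}L_l\le C\sqrt\eta\,L_j .
$$
Also, $\|a_{j+1}-a_j\|\le2\sqrt\eta$ by (10), and $|\langle a_{j+1}-a_j,b_j\rangle|\le2\eta L_j$ by (9). Together these give
$$
|\langle a_{j+1}-a_j,a'_0\rangle|\le C\eta L_j .
$$
Summing over $j$, and arguing symmetrically, we get
$$
|\langle a_{h+1}-a_0,a'_0\rangle|\le C\eta L_h,\qquad|\langle a_0,a'_{h+1}-a'_0\rangle|\le C\eta L_h .
$$
Furthermore,
$$
|\langle a_0,a'_0\rangle|\le\eta,\qquad|\langle a_{h+1}-a_0,a'_{h+1}-a'_0\rangle|\le4\eta(h+1)^2\le C\eta L_h .
$$
These four inner products sum to $\langle a_{h+1},a'_{h+1}\rangle$. Hence, for some $C_3\ge1$,
$$
|\langle a_{h+1},a'_{h+1}\rangle|\le C_3\eta L_h . \tag{11}
$$

### C.4 Completion of the proof

Let the columns of $U_{st}$ be the coarse vectors of the roots $[i]$ in group $\{s,t\}$, where $i$ runs through block $s$ in increasing order. By (9) and (11), condition (a) of Lemma C.1 holds with $\delta=C_3\eta L_h$. By (10) applied to the pairs of type 4, condition (b) holds.

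The lemma and (8) now give
$$
\eta\ge c_0\min\Big\{\frac1{C_3L_h\sqrt K},\ \frac nK\Big\}\ge\frac{c_0}{\max\{C_3,14\}}\,\rho(K,\Delta).
$$
Since $\varepsilon=\kappa^2\eta/4$, Theorem 4.3 follows. ∎
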